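# The finite difference bias of Δ-power variations: a pathwise approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing derivatives by finite differences multiplies a quadratic variation by a constant, which is known for iterated integrals of a fractional Brownian motion. We show that this constant does not depend on the process. If a function has Δ-quadratic variations of regularity $s$ for two orders of differences, then their ratio is the Gaussian one, provided that its modulus of smoothness is $o(h^\beta)$. Here $\beta=s-1/2$ for $s\ge1/2$, and $\beta=s(1-2s)/(2-2s)$ for $s<1/2$. For every $s$ the statement fails with $O(h^\beta)$, and it fails for every power other than two. We also determine when the existence of one variation implies that of the others along a set of density one. As a by-product, a continuous function with a $q$-th variation along the uniform partitions has the same $q$-th variation in the sense of regularization.

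**Keywords:** Δ-power variations; pathwise quadratic variation; discrete sampling; large sieve; Tauberian theorems.

**MSC2020:** Primary 60G17; Secondary 26A45, 40E05, 62M09.

## 1 Introduction

Cialenco, Kim and Pasemann [CKP] estimate the coefficients of discretely sampled SPDEs by means of the Δ-power variations

$$V_{q,M,s,N}(f):=N^{sq-1}\sum_{k=0}^{N-M}\big|\Delta^M_{1/N}f(k/N)\big|^q,\qquad V_{q,M,s}(f):=\lim_{N\to\infty}V_{q,M,s,N}(f),\tag{1.1}$$

where $\Delta_hf(x)=f(x+h)-f(x)$. Let $Jf(x)=\int_0^xf$, let $B^H$ be a fractional Brownian motion (fBm), and put $s=m+H$. They find $V_{q,M,s}(J^mB^H)=\tau_q\mu_{M,s}^{q/2}$, where $\tau_q$ is the $q$-th absolute moment of a standard normal variable. The constant $\mu_{M,s}$ is the bias that has to be removed from their estimators. For instance, $\mu_{2,3/2}=2/3$.

The limits (1.1) make sense for a single function. This suggests the question studied here: *is the bias a property of the Gaussian law, or is it forced on every path for which the limits exist?* In the simplest case, let $f$ be continuous, let $\bar f_k$ be its mean over $[k/N,(k+1)/N]$, and suppose that

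$$\sum_k\Big(f\big(\tfrac{k+1}N\big)-f\big(\tfrac kN\big)\Big)^2\to V,\qquad \sum_k(\bar f_{k+1}-\bar f_k)^2\to V'.\tag{1.2}$$

For a fixed $N$ the two sums are unrelated. Must $V'=2V/3$ nevertheless?

Constants of this kind have been computed model by model: for Gaussian processes by Istas and Lang [IL], for integrated diffusions by Gloter [Gl], and for SPDEs in [CK, CKP]. On the pathwise side, Föllmer's quadratic variation [F] depends strongly on the partitions [DOS]. Cont and Das [CD] prove its invariance for Hölder paths whose cross products of increments are assumed to cancel; see [C, DE] for recent work on $q$-th variations. Closest to our question is the work of Han and Schied [HS], who give pathwise conditions for recovering the roughness exponent of $f$ from dyadic samples of $Jf$. We obtain the exact constant, and we assume no cancellation. We use instead that the limit in (1.1) runs over *all* integers $N$.

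In Section 3 we prove that, for most $N$, the sums in (1.1) are close to the corresponding integrals. In Section 4 we deduce that the Gaussian constants are universal for $q=2$. In particular, the answer to (1.2) is yes for every continuous $f$. Moreover, the existence of $V_{2,M,s}$ implies the convergence of all other quadratic variations along a set of density one, unless $s$ lies in an explicit countable set. This set is empty for $M=1$, equals $\{1\}$ for $M=2$, and is dense in two intervals for $M=3$. In Section 5 we show that our regularity assumption is optimal for every $s$. For $s<1/2$ the obstruction is arithmetic. Section 6 shows that none of the other restrictions can be removed. In particular, among the powers used in [CKP], only $q=2$ has a model-free bias correction.

Several tools are classical. Lemma 3.1 is a variant of the discrete descriptions of Besov spaces (cf. [CKR]), and we sample on Farey fractions by Gallagher's approach to the large sieve [Ga]. The spectral and Tauberian treatment of quadratic means of increments goes back to Wiener (see [K]). Averages of Riemann sums over $N$ were studied by Bourgain [B] for a different problem. The main new step is Lemma 3.3, which controls what a function can hide at the rational points.

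## 2 Preliminaries

Throughout, $q\in[1,\infty)$, $s>0$, $r:=\lfloor s\rfloor+1$, and $L,M$ are integers larger than $s$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, $\hat g(u)=\int e^{-iux}g(x)\,dx$, and $\mathcal C^s$ for the Hölder–Zygmund space on $[0,1]$. Constants in $\lesssim$ may depend on the fixed data, but not on the scale parameters $N,n,h,j,K,D,\Lambda$. We say that $x_N\to x$ *in density* if $n^{-1}\sum_{n<N\le2n}|x_N-x|\to0$. For bounded sequences this means convergence along a set of natural density one.

A *filter* is a nonzero real measure $a$ on $[0,\ell]$, $\ell\in\mathbb N$, which annihilates polynomials of degree less than $r$ and is the sum of point masses at integers and a measure with bounded density. We put $T_hg(x):=\int g(x+hu)\,a(du)$ and

$$V_N^a(f):=N^{sq-1}\sum_{k=0}^{N-\ell}|T_{1/N}f(k/N)|^q,\qquad W^a_h(f):=h^{-sq}\int_0^{1-\ell h}|T_hf|^q\,dx .$$

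The main examples are

$$T_h=h^{-m}\Delta_h^{L+m}J^m,\quad m\in\mathbb N_0,\qquad\text{for which}\quad V_N^a(f)=V_{q,L+m,s+m,N}(J^mf).\tag{2.1}$$

By Taylor's formula, for $1\le p\le\infty$,

$$\|T_hg\|_p\lesssim\min\{\|g\|_p,\ h^r\|g^{(r)}\|_p\},\qquad \|\partial_hT_hg\|_p\lesssim h^{r-1}\|g^{(r)}\|_p .\tag{2.2}$$

Let $I=[0,1]$ or $I=\mathbb R$, let $A\subset I$ be $\delta$-separated with $\delta\le1$, and let $i\ge1$. Sobolev's inequality on intervals of length $\delta$ gives

$$\delta^{1/q}\|g\|_{\ell^q(A)}\lesssim\|g\|_{L^q(I)}+\delta^i\|g^{(i)}\|_{L^q(I)} .\tag{2.3}$$

The bias is expressed through

$$\kappa_a(z):=\int_0^\infty|\hat a(u)|^2\frac{du}{u^{2z+1}},\qquad \kappa_M(z):=\int_0^\infty|2\sin(u/2)|^{2M}\frac{du}{u^{2z+1}},$$

defined for $0<\Re z<r$ and $0<\Re z<M$ respectively. For the filter (2.1), $\kappa_a(z)=\kappa_{L+m}(z+m)$. The spectral representation of fBm gives $\mathbb E|\int B^H\,da|^2=\kappa_a(H)/\kappa_1(H)$. Hence

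$$\mu_{M,m+H}=\kappa_M(m+H)/\kappa_1(H).\tag{2.4}$$

**Lemma 2.1.** *(i) We have*

$$\kappa_M(z)=\frac{\pi Z_M(z)}{\Gamma(2z+1)\sin\pi z},\qquad Z_M(z):=\sum_{k=1}^M(-1)^{k-1}\binom{2M}{M+k}k^{2z}.$$

*(ii) For $\Re z>0$, the sequence $\sqrt L\int_0^\infty|\sin(u/2)|^Lu^{-1-z}du$ has a finite nonzero limit as $L\to\infty$. In particular, $|\kappa_L(z)|\asymp4^LL^{-1/2}$ for large $L$.*

*Proof.* (i) Expand $|2\sin(u/2)|^{2M}=2\sum_{k=1}^M(-1)^{k-1}\binom{2M}{M+k}(1-\cos ku)$, integrate for $0<\Re z<1$, and continue analytically.

(ii) The integral equals $\int_0^{2\pi}\sin^L(u/2)\sum_{k\ge0}(u+2\pi k)^{-1-z}du$. Laplace's method at $u=\pi$ gives the limit $\sqrt{8\pi}\,\pi^{-1-z}(1-2^{-1-z})\zeta(1+z)$, which is nonzero by the Euler product. ∎

Finally, we define

$$\beta:=\begin{cases}s-1/q,& sq\ge1,\\[1mm] \dfrac{s(1-sq)}{2-sq},& sq<1.\end{cases}$$

Note that $s-1/q\le\beta<s$.

**Assumption (A).** The function $f$ is continuous on $[0,1]$ and, for some $M>s$,

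$$\sup_NV_{q,M,s,N}(f)<\infty,\qquad \sup_x|\Delta_h^Mf(x)|=o(h^\beta)\quad\text{as }h\to0 .$$

Every $f\in\mathcal C^s$ satisfies (A). If $sq=1$, the second condition follows from continuity.

## 3 Grid sums and integrals

In this section $f$ satisfies (A) and $a$ is any filter. We first split $f$ into scales, using only its values on the grids.

**Lemma 3.1.** *There are smooth functions $f_j$, $j\ge0$, supported in $[-2^{-j},1+2^{-j}]$, and numbers $\varepsilon_j\downarrow0$, such that for each $i\ge0$*

$$\|f_j^{(i)}\|_q\lesssim2^{j(i-s)},\qquad\|f_j^{(i)}\|_\infty\lesssim\varepsilon_j2^{j(i-\beta)}.\tag{3.1}$$

*With $g_K:=\sum_{j\le K}f_j$, the remainder $R_K:=f-g_K$ tends to zero uniformly on $[0,1]$. Moreover,*

$$\sum_{k=0}^N|R_K(k/N)|^q\lesssim N^{1-sq}\qquad\text{for }2^K\le N\le2^{K+1}.\tag{3.2}$$

*Proof.* Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_k\chi(\cdot-k)=1$. For $N>M$ and $k\in\mathbb Z$, let $k'$ be the integer in $[0,N-M+1]$ nearest to $k$. Let $P_{N,k}$ be the polynomial of degree less than $M$ that interpolates $f$ at $k'/N,\dots,(k'+M-1)/N$. Put

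$$S_N:=\sum_{k\in\mathbb Z}\chi(N\cdot-k)P_{N,k}.$$

Then $S_N(k/N)=f(k/N)$ for $0\le k\le N$. The construction is local, uniformly bounded and reproduces constants, so $S_N\to f$ uniformly on $[0,1]$.

Consider a cell $[k/N,(k+1)/N]$ with $-1\le k\le N$. On it, $S_{2N}-S_N$ depends linearly on the values of $f$ at a bounded number of nearby consecutive points of the grid of step $1/(2N)$. It vanishes when the $M$-th differences of these values vanish, because the values then come from one polynomial of degree less than $M$. It is therefore a linear function of those differences. After rescaling, only finitely many such linear maps occur. The same argument applies to $S_N^{(M)}$, with the grid of step $1/N$.

Summing over the cells and using (A), we get on $[-1/N,1+1/N]$

$$\|(S_{2N}-S_N)^{(i)}\|_{L^q}\lesssim N^{i-s},\qquad \|S_N^{(M)}\|_{L^q}\lesssim N^{M-s},$$

$$\|(S_{2N}-S_N)^{(i)}\|_{L^\infty}\lesssim N^i\sup|\Delta^M_{1/(2N)}f| .$$

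Telescoping along $N,2N,4N,\dots$ gives $\|f-S_N\|_{L^q[0,1]}\lesssim N^{-s}$.

Let $\chi_j:=\sum_{k=0}^{2^j}\chi(2^j\cdot-k)$ and fix $j_0$ with $2^{j_0}>M$. Put $f_j=0$ for $j<j_0$, $f_{j_0}=\chi_{j_0}S_{2^{j_0}}$, and $f_j=\chi_j(S_{2^j}-S_{2^{j-1}})$ for $j>j_0$. Then (3.1) holds, and $g_K=S_{2^K}$ on $[0,1]$ for $K\ge j_0$. At the points $k/N$ we have $R_K=S_N-S_{2^K}$. Applying (2.3) to this function, with $i=M$ and $\delta=1/N$, gives (3.2). ∎

Thus $F:=\sum_jf_j\in L^q(\mathbb R)$ extends $f$. We put

$$w_a(t):=e^{sqt}\|T_{e^{-t}}F\|_q^q,\qquad t\in\mathbb R .$$

**Lemma 3.2.** *(i) The function $w_a$ is bounded and uniformly continuous.*

*(ii) Let $h\to0$ with $2^Kh$ bounded. Then the $L^q$ norm of $h^{-s}T_hg_K$ on $\mathbb R\setminus[0,1-\ell h]$ tends to zero, both for Lebesgue measure and for the measure $h\sum_k\delta_{kh}$.*

*(iii) $W_h^a(f)=w_a(-\log h)+o(1)$ as $h\to0$.*

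*Proof.* (i) By (2.2) and (3.1), $\|T_hF\|_q\lesssim\sum_j\min\{2^{-js},h^r2^{j(r-s)}\}\lesssim h^s$. Similarly, for $0<\delta\le1$,

$$\|T_{(1+\delta)h}F-T_hF\|_q\lesssim\sum_j\min\{2^{-js},\delta h^r2^{j(r-s)}\}\lesssim\delta^{s/r}h^s.$$

(ii) For $j\le K$, the part of the support of $T_hf_j$ outside $[0,1-\ell h]$ has measure $O(2^{-j})$. Since $\beta+1/q\ge s$, the norm is at most a constant times

$$\sum_{j\le K}h^{r-s}\varepsilon_j2^{j(r-\beta-1/q)}\le\sum_{j\le K}\varepsilon_j(2^jh)^{r-s}\to0 .$$

(iii) Choose $K$ with $\Lambda\le2^Kh<2\Lambda$. Then $h^{-s}\|T_h(F-g_K)\|_q\lesssim\Lambda^{-s}$. Use (ii), and then let $\Lambda\to\infty$. ∎

In the next two lemmas $\Lambda\ge1$, and $K=K(n,\Lambda)$ is defined by $\Lambda n\le2^K<2\Lambda n$. The first one says that most grids do not see the scales much finer than their step.

**Lemma 3.3.** *We have*

$$\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\ \frac1n\sum_{n<N\le2n}N^{sq-1}\sum_{k=0}^N|R_K(k/N)|^q=0 .$$

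*Proof.* Put $\rho=sq$. For $D=1,2,4,\dots$, let $\mathcal F_D$ be the set of reduced fractions in $[0,1]$ with denominator in $[D,2D)$, and let $E_D:=\|R_K\|^q_{\ell^q(\mathcal F_D)}$. A point of $\mathcal F_D$ lies on at most $2n/D$ of the grids with $N\le2n$. It therefore suffices to bound

$$\Sigma:=n^{\rho-1}\sum_{D\le2n}E_D/D .$$

The set $\mathcal F_D$ is $(2D)^{-2}$-separated. By (2.3) with $\delta=\min\{(2D)^{-2},2^{-j}\}$,

$$\|f_j\|_{\ell^q(\mathcal F_D)}\lesssim D^{2/q}2^{-js}+2^{j(1/q-s)}.\tag{3.3}$$

*Case $\rho>1$.* Summing (3.3) over $j>K$ gives $E_D\lesssim D^22^{-K\rho}+2^{K(1-\rho)}$. Hence $\Sigma\lesssim\Lambda^{-\rho}+\Lambda^{1-\rho}$.

*Case $\rho<1$.* For $j>K$, (3.1) also gives $\|f_j\|_{\ell^q(\mathcal F_D)}\lesssim y2^{-j\beta}$, where $y=\varepsilon_KD^{2/q}$. We have

$$\sum_{j\in\mathbb Z}\min\{2^{j(1/q-s)},\,y2^{-j\beta}\}\lesssim y^\vartheta,\qquad\vartheta=\frac{1/q-s}{1/q-s+\beta}=1-\frac\rho2 .$$

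The last equality is the reason for our choice of $\beta$. Thus $E_D\lesssim D^22^{-K\rho}+\varepsilon_K^{q\vartheta}D^{2-\rho}$, and $\Sigma\lesssim\Lambda^{-\rho}+\varepsilon_K^{q\vartheta}$.

*Case $\rho=1$.* Now (3.3) is not summable in $j$, and $\varepsilon_j$ may decay arbitrarily slowly. We use the bound on $V_{q,M,s,N}$ for common multiples of many denominators.

Let $B=\lceil D^{1/(2q)}\rceil$ and $K'=K+B\log_2(2D)$. Split the integers of $[D,2D)$ into at most $2D/B$ groups of at most $B$ elements. The product of a group is at most $(2D)^B\le2^{K'}$, so it has a multiple $N^*\in[2^{K'},2^{K'+1}]$. All fractions with a denominator in that group lie on the single grid of step $1/N^*$. Applying (3.2) once for each group, we get

$$\|R_{K'}\|^q_{\ell^q(\mathcal F_D)}\lesssim D/B .$$

We use (3.3) for the $B\log_2(2D)$ indices $K<j\le K'$, and obtain

$$E_D/D\lesssim D2^{-K}+D^{-1/2}\log^q(2D)+D^{-1/(2q)}.$$

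So the terms of $\Sigma$ with $D>D_0$ contribute $\lesssim\Lambda^{-1}+D_0^{-c}$, for some $c>0$. The terms with $D\le D_0$ tend to zero as $n\to\infty$, since $R_K\to0$ uniformly. Letting $D_0\to\infty$ concludes the proof. ∎

For the remaining scales, put

$$G_h:=h^{-s}T_hg_K,\qquad\Phi_h:=|G_h|^q,\qquad Q_N(y):=\frac1N\sum_{k\in\mathbb Z}\Phi_{1/N}\Big(\frac{k+y}N\Big).$$

**Lemma 3.4.** *For fixed $\Lambda$, we have $\ n^{-1}\sum_{n<N\le2n}\big|Q_N(0)-\|G_{1/N}\|_q^q\big|\to0$.*

*Proof.* In this proof constants may depend on $\Lambda$. By (2.2) and (3.1), uniformly in $h\in[1/(2n),1/n]$,

$$\|G_h^{(i)}\|_q\lesssim n^i,\qquad\|\partial_hG_h\|_q\lesssim n,\qquad\|G_h\|_\infty=o(n^{s-\beta}).$$

Consequently $\|\Phi_h\|_1\lesssim1$, $\|\Phi_h\|_\infty=o(n)$, and $\|\Phi_h-\Phi_{h'}\|_1\lesssim n|h-h'|$.

By (2.3), applied to $G_h$ and $G_h'$, the $1$-periodic functions $Q_N$ are uniformly bounded and uniformly Lipschitz. The $l$-th Fourier coefficient of $Q_N$ is $\hat\Phi_{1/N}(2\pi lN)$. By Cauchy–Schwarz and Parseval's identity for $Q_N'$, for every $P\in\mathbb N$,

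$$\big|Q_N(0)-\|G_{1/N}\|_q^q\big|\lesssim P^{-1/2}+\sum_{0<|l|\le P}|\hat\Phi_{1/N}(2\pi lN)| .$$

Fix $l\neq0$. The supports of the $\Phi_h$ lie in a fixed interval, so Bessel's inequality gives

$$\sum_N|\hat\Phi_h(2\pi lN)|^2\lesssim\|\Phi_h\|_1\|\Phi_h\|_\infty=o(n).$$

Choose $B$ values of $h$ such that each $1/N$ is within $1/(Bn)$ of one of them. Then

$$\frac1n\sum_{n<N\le2n}|\hat\Phi_{1/N}(2\pi lN)|^2\lesssim B^{-2}+B\,o(1).$$

Let $n$, then $B$, and then $P$ tend to infinity. ∎

We can now prove the main result of this section.

**Theorem 3.5.** *Assume (A). For every filter $a$, the sequence $V_N^a(f)$ is bounded, and*

$$V_N^a(f)-W^a_{1/N}(f)\to0\quad\text{in density}.$$

*If $V_N^a(f)\to V$, then $W_h^a(f)\to V$ as $h\to0$.*

*Proof.* The form of $a$ implies

$$V_N^a(R_K)\lesssim N^{sq-1}\sum_{k=0}^N|R_K(k/N)|^q+N^{sq}\|R_K\|^q_{L^q[0,1]}.\tag{3.4}$$

First take $2^K\le N<2^{K+1}$. Then (3.4) is bounded by (3.1) and (3.2), and $V_N^a(g_K)$ is bounded by (2.2) and (2.3). Hence $V_N^a(f)$ is bounded.

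Now take $K=K(n,\Lambda)$. By Minkowski's inequality and Lemma 3.2(ii), uniformly in $n<N\le2n$,

$$\big|V_N^a(f)^{1/q}-w_a(\log N)^{1/q}\big|\lesssim V_N^a(R_K)^{1/q}+\big|Q_N(0)-\|G_{1/N}\|_q^q\big|^{1/q}+\Lambda^{-s}+o(1).$$

Average over $N$, and let $n\to\infty$ and then $\Lambda\to\infty$. By (3.4) and Lemmas 3.3 and 3.4, the right side vanishes. Since both sequences are bounded,

$$V_N^a(f)-w_a(\log N)\to0\quad\text{in density}.\tag{3.5}$$

If $V_N^a(f)\to V$, then (3.5) and the uniform continuity of $w_a$ force $w_a(t)\to V$ as $t\to\infty$. Both claims now follow from Lemma 3.2(iii). ∎

**Remark 3.6.** Take $q>1$, $s=1/q$ and $M=1$. For every continuous $f$ and finite $V$,

$$\sum_{k=0}^{N-1}\big|f(\tfrac{k+1}N)-f(\tfrac kN)\big|^q\to V\quad\Longrightarrow\quad\frac1h\int_0^{1-h}|f(x+h)-f(x)|^qdx\to V .$$

For $q=2$, the left side is Föllmer's quadratic variation along the uniform partitions, and the right side is that of Russo and Vallois [RV].

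## 4 The quadratic case

In this section $q=2$.

**Theorem 4.1.** *Assume (A), and let $a,b$ be filters.*

*(i) As $n\to\infty$,*

$$\frac1{\log n}\sum_{N\le n}\frac1N\left(\frac{V_N^a(f)}{\kappa_a(s)}-\frac{V_N^b(f)}{\kappa_b(s)}\right)\to0 .$$

*In particular, $\lim_NV_N^a(f)/\kappa_a(s)$ has the same value for all filters for which it exists.*

*(ii) If $V_N^a(f)\to V$ and $\kappa_a$ has no zero on the line $\Re z=s$, then $V_N^b(f)\to V\kappa_b(s)/\kappa_a(s)$ in density.*

*Proof.* Put $k_a(t):=e^{2st}|\hat a(e^{-t})|^2$. This function decays exponentially in both directions, and

$$\int k_a(t)e^{2i\omega t}dt=\kappa_a(s+i\omega).$$

Let $\lambda$ be the image of the measure $\pi^{-1}u^{2s}|\hat F(u)|^2du$ on $(0,\infty)$ under the logarithm. Plancherel's identity reads $w_a=k_a*\lambda$. By Tonelli's theorem,

$$k_b*w_a=k_a*w_b .\tag{4.1}$$

Since $w_a$ and $w_b$ are bounded, integrating (4.1) over $[0,T]$ gives

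$$\kappa_b(s)\int_0^Tw_a=\kappa_a(s)\int_0^Tw_b+O(1).$$

By (3.5) and uniform continuity, $\sum_{N\le n}V_N^a(f)/N=\int_0^{\log n}w_a+o(\log n)$, and likewise for $b$. This proves (i).

In (ii), Theorem 3.5 gives $w_a(t)\to V$. Hence $k_a*w_b(t)\to V\kappa_b(s)$ by (4.1). Theorem A.1 yields $w_b(t)\to V\kappa_b(s)/\kappa_a(s)$, and (3.5) completes the proof. ∎

For processes, the limits in [CKP] are taken in probability.

**Corollary 4.2.** *Let the paths of a process $X$ satisfy (A) almost surely, and let $m\in\mathbb N_0$.*

*(i) Whenever both variations exist as limits in probability,*

$$V_{2,L+m,s+m}(J^mX)=\frac{\kappa_{L+m}(s+m)}{\kappa_M(s)}\,V_{2,M,s}(X)\quad\text{a.s.}$$

*(ii) Let $s=H\in(0,1)$, and suppose that $V_{2,1,H,N}(X)\to V$ a.s. Then, for every $M>m$,*

$$V_{2,M,m+H,N}(J^mX)\xrightarrow{\ \mathbb P\ }\mu_{M,m+H}V$$

*along a deterministic set of integers of density one.*

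*Proof.* (i) Both sequences are a.s. bounded by Theorem 3.5. On the event where they are bounded by a given constant, they converge in $L^1$, and so do their logarithmic means. Apply Theorem 4.1(i).

(ii) By Lemma 2.1, $\kappa_1$ has no zeros. By Theorem 4.1(ii) and (2.4), the error $e_N$ tends to zero in density a.s. By dominated convergence, so does $\mathbb E\min\{1,|e_N|\}$. ∎

It remains to describe when Theorem 4.1(ii) applies to $V_{2,M,s}$. Let $\mathcal E_M\subset(0,M)$ be the set of real parts of the zeros of $\kappa_M$.

**Proposition 4.3.** *The set $\mathcal E_M$ is at most countable, and it is empty only for $M=1$. Moreover, $\mathcal E_2=\{1\}$ and*

$$\overline{\mathcal E_3}=[1/2,1]\cup[2,s_1],$$

*where $s_1\approx2.33$ solves $9^{s}=15+6\cdot4^{s}$.*

*Proof.* The function $\kappa_M$ is positive on $(0,M)$. By Lemma 2.1, its zeros are the nonreal zeros of $Z_M$ in the strip. This gives countability, and also the cases $Z_1=1$ and $Z_2=4-4^z$.

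We next use a standard argument for exponential polynomials (cf. [Mo]). Let $\upsilon$ be completely multiplicative with $|\upsilon|=1$. Let $Z_M^\upsilon$ be obtained from $Z_M$ by replacing $k^{2z}$ with $\upsilon(k)k^{2z}$. By Kronecker's theorem, $Z_M(\cdot+i\omega_n)\to Z_M^\upsilon$ locally uniformly for some $\omega_n\to\infty$. By Hurwitz's theorem, every zero of $Z_M^\upsilon$ in $(0,M)$ belongs to $\overline{\mathcal E_M}$. For $M\ge2$ we have $Z_M(1)=0$, because $\kappa_M(1)$ is finite. Thus $\mathcal E_M\ne\emptyset$.

For $Z_3=15-6\cdot4^z+9^z$, the phases $\upsilon(2)$ and $\upsilon(3)$ are arbitrary. Hence $s\in\overline{\mathcal E_3}$ exactly when $15$, $6\cdot4^s$ and $9^s$ satisfy the three triangle inequalities. The real zeros of $Z_3$ are $1$ and $2$, so these inequalities read $s\ge1/2$, $s\notin(1,2)$ and $s\le s_1$. ∎

**Remark 4.4.** (i) For $s=1/2$, Theorem 4.1 gives $V'=2V/3$ in (1.2) for every continuous $f$. If only the first limit is assumed to exist, the second exists in density. The factor $5/12$ found in [CK] for central differences is universal in the same sense.

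(ii) In SPDE applications, $X$ is the highest spatial derivative of the solution. Corollary 4.2(ii) transfers consistency from the estimator based on the unobserved $X$ to the corrected finite difference estimator, whatever the noise and the nonlinearity. It gives no rate of convergence.

## 5 Paths of critical regularity

We show that for $q=2$ the second condition in (A) is optimal, including the little $o$.

**Theorem 5.1.** *Let $q=2$ and $s>0$. There is a function $f$ on $[0,1]$, continuous unless $s=1/2$, with the following properties. For every $L>s$ we have $\sup_x|\Delta_h^Lf(x)|=O(h^\beta)$, and $V_{2,L,s}(f)$ exists and is finite. However, $V_{2,L,s}(f)/\kappa_L(s)$ depends on $L$.*

*Proof.* **The case $s\ge1/2$.** For $s=1/2$ take $f=\mathbf 1_{(0,1]}$, so that $V_{2,L,s}(f)=1$.

For $s>1/2$ take $f(x)=x^\beta$ if $\beta\notin\mathbb N$, and $f(x)=x^\beta\log x$ if $\beta\in\mathbb N$. Then $\Delta_h^Lf(hx)=h^\beta\Delta_1^Lf(x)$. Writing $f^{(L)}$ as a Laplace transform, we get

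$$|\Delta_1^Lf(x)|=c\int_0^\infty e^{-xt}(1-e^{-t})^Lt^{-\beta-1}dt,\qquad x\ge0,$$

with $c>0$ independent of $L$. This is bounded in $x$, is $O(x^{\beta-L})$, and decreases in $L$. Therefore $V_{2,L,s}(f)=\sum_{k\ge0}|\Delta_1^Lf(k)|^2$ is finite, positive and decreasing in $L$.

In both cases the claim follows, since $\kappa_L(s)\to\infty$ by Lemma 2.1.

**The case $s<1/2$.** We place narrow spikes at the rationals so that all grids see asymptotically the same amount of white noise. Put $\eta=1-2s$ and $\tau=(1+\eta)/\eta>2$, so that $\beta=s/\tau$. Let $\varphi$ be Euler's function and let

$$\varphi_\eta(d):=d^\eta\prod_{p\mid d}(1-p^{-\eta}),\qquad\text{so that}\quad\sum_{d\mid N}\varphi_\eta(d)=N^\eta .\tag{5.1}$$

Define heights $c_d:=(\varphi_\eta(d)/\varphi(d))^{1/2}\le d^{-s}$ and widths $v_d:=d^{-\tau}/8$. Let $\psi_t(x):=(1-|x|/t)_+$, and let $\xi_{b/d}$ be independent symmetric signs. Put

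$$f(x):=\sum_{d\ge2}c_d\sum_{\substack{0<b<d\\ \gcd(b,d)=1}}\xi_{b/d}\,\psi_{v_d}(x-b/d).$$

We claim that, almost surely and for all $L$,

$$V_{2,L,s}(f)=\binom{2L}L+c\,\kappa_L(s),\tag{5.2}$$

with $c$ independent of $L$. This suffices, because $\kappa_2(s)/\kappa_1(s)=4-4^s\ne3$.

*Step 1: regularity.* The spikes centered in $\mathcal F_D$ do not overlap. Their sum is bounded by $D^{-s}$ and has Lipschitz constant $\lesssim D^{\tau-s}$. Hence

$$|\Delta_hf|\lesssim\sum_D\min\{D^{-s},hD^{\tau-s}\}\lesssim h^\beta .$$

*Step 2: concentration.* Extend $f$ periodically, and let $V_N$ be the sum (1.1) taken over all $k$ modulo $N$. This changes it by $O(N^{-\eta})$. We have $V_N=|A_N\xi|^2$ for a linear map $A_N$.

An increment of $f$ involves at most two spikes from each $\mathcal F_D$, and the squared increments of a spike of unit height sum to at most $2$. Thus $\|A_N\|\lesssim N^{-\eta/2}\sum_DD^{-s}\lesssim N^{-\eta/2}$. By Lemma A.3, it is enough to show that $\mathbb EV_N$ converges to (5.2).

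For $N>2L$,

$$\mathbb EV_N=N^{-\eta}\sum_{d\ge2}c_d^2\sum_b\Psi(t_d,Nb/d),\qquad\Psi(t,y):=\sum_{k\in\mathbb Z}|\Delta_1^L\psi_t(k-y)|^2 .$$

Here $t_d:=Nv_d=(d/Y)^{-\tau}$, with $Y:=(N/8)^{1/\tau}$. Note that $Y^{1+\eta}=(N/8)^\eta$.

The function $\Psi$ is continuous, is $1$-periodic in $y$, and satisfies $\Psi\lesssim\min\{1,1/t\}$. It vanishes when $\operatorname{dist}(y,\mathbb Z)\ge t$, and $\Psi(t,0)=\binom{2L}L$ for $t\le1$.

*Step 3: divisors of $N$.* A divisor $d\ge Y$ contributes exactly $N^{-\eta}\varphi_\eta(d)\binom{2L}L$. Since $N$ has $N^{o(1)}$ divisors, those below $Y$ have total weight $N^{-\eta}\sum\varphi_\eta(d)\le N^{-\eta+o(1)}Y^\eta\to0$. By (5.1), the contribution of all divisors tends to $\binom{2L}L$.

*Step 4: the other denominators.* Let $d':=d/\gcd(d,N)>1$. As $b$ runs over the units modulo $d$, the number $Nb/d$ modulo $1$ runs uniformly over the reduced fractions with denominator $d'$. It is never an integer, and it takes each value at most $d/d'$ times. So at most $2td$ values of $b$ satisfy $\operatorname{dist}(Nb/d,\mathbb Z)<t$. It follows that

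$$c_d^2\sum_b\Psi(t_d,Nb/d)\lesssim d^\eta\min\{t_d,1/t_d\}.$$

Since $\tau>1+\eta$, the terms with $d/Y\notin[\delta,1/\delta]$ are negligible as $\delta\to0$, uniformly for large $N$.

Now consider $d/Y\in[\delta,1/\delta]$. For fixed $B$, at most $BN^{o(1)}=o(Y)$ integers $d$ have $d'\le B$, and they contribute $o(1)$. Reduced fractions with denominator $d'$ equidistribute as $d'\to\infty$. We may therefore replace the sum over $b$ by

$$\varphi(d)\int_0^1\Psi(t_d,y)\,dy=\varphi(d)\|\Delta_1^L\psi_{t_d}\|_2^2 .$$

By Möbius inversion of (5.1), $\varphi_\eta(d)/d^\eta$ has mean value $1/\zeta(1+\eta)$. Hence the contribution of the non-divisors tends to

$$\frac{8^{-\eta}}{\zeta(1+\eta)}\int_0^\infty x^\eta\|\Delta_1^L\psi_{x^{-\tau}}\|_2^2\,dx=\frac{8^{-\eta}}{\tau\zeta(1+\eta)}\int_0^\infty\|\Delta_h^L\psi_1\|_2^2\,\frac{dh}{h^{2s+1}} .$$

By Plancherel's identity, the last integral equals $\kappa_L(s)\,\pi^{-1}\int_0^\infty u^{2s}|\hat\psi_1(u)|^2du$. This proves (5.2). ∎

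## 6 Examples with regular paths

Three restrictions remain in Theorem 4.1: the power $q=2$, the condition on the zeros, and convergence only in density. For the first two we use a Weierstrass-type function whose local frequencies sweep through all scales. For a smooth function $A$ that is bounded together with its derivatives, put

$$f_A(x):=\sum_{j\ge0}A(j+x)e^{-s(j+x)}\cos(e^{j+x}),\qquad b_L(y):=e^{-sy}|2\sin(e^y/2)|^L .$$

**Lemma 6.1.** *We have $f_A\in\mathcal C^s$. If $U_j$ are independent and uniform on $[0,2\pi]$, then*

$$V_{q,L,s,N}(f_A)=\int_0^1\mathbb E\Big|\sum_{j\in\mathbb Z}A(j+y+\log N)\,b_L(j+y)\cos U_j\Big|^qdy+o(1).$$

*Proof.* Let $u_j$ be the $j$-th term of $f_A$. On $[0,1]$ we have $|u_j|\lesssim e^{-sj}$ and $|u_j^{(L)}|\lesssim e^{(L-s)j}$. Hence $h^{-s}|\Delta_h^Lu_j|\lesssim e^{-c|j+\log h|}$ for some $c>0$. This shows that $f_A\in\mathcal C^s$. With $n=\lfloor\log N\rfloor$, it also allows us to keep only the terms with $|j-n|\le R$, at a cost that vanishes as $R\to\infty$.

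For these terms, with $y_j=j+x-\log N$,

$$N^s\Delta^L_{1/N}u_j(x)=A(j+x)e^{-sy_j}\,\Re\Big[\big(\exp(ie^{y_j})-1\big)^L\exp(ie^{j+x})\Big]+O_R(1/N).$$

The points $\big(k/N,(e^{n+l+k/N})_{|l|\le R}\big)$, $0\le k<N$, equidistribute in $[0,1]\times(\mathbb R/2\pi\mathbb Z)^{2R+1}$. Indeed, a nontrivial integer combination of the phases equals $ce^ne^{k/N}$, with $c\ne0$ because $e$ is transcendental. Its second derivative in $k$ is of order $1/N$. By Theorem A.2, the corresponding Weyl sums are $O(\sqrt N)$, also after adding a linear phase.

The truncated summands of $V_{q,L,s,N}$ form a bounded equicontinuous family of functions of these points. So we may replace the phases by the $U_j$, and the sum over $k$ by an integral over $x\in[0,1]$. Let $R\to\infty$ and substitute $y=x-\log N$. The resulting integrand is $1$-periodic in $y$, which gives the formula. ∎

**Theorem 6.2.** *(i) Let $A\equiv1$. Then $V_{q,L,s}(f_A)$ exists for all $q\ge1$ and $L>s$, and*

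$$V_{q,L,s}(f_A)\big/\kappa_L(s)^{q/2}\asymp L^{(q-2)/4}\qquad\text{as }L\to\infty .$$

*Thus a single function in $\mathcal C^s$ violates the Gaussian ratios for every $q\ne2$.*

*(ii) If $s\in\mathcal E_M$, there is $f\in\mathcal C^s$ for which $V_{2,M,s}(f)$ exists, while for all large $L$ the sequence $V_{2,L,s,N}(f)$ does not converge in density.*

*Proof.* (i) By Lemma 6.1, $V_{q,L,s}(f_A)=2^{qL}\,\mathbb E|\Xi_L|^q$, where

$$\Xi_L=2^{-L}\sum_jb_L(j+\Theta)\cos U_j$$

and $\Theta$ is an independent uniform variable on $[0,1]$. Since $2^{-L}b_L\le2^{-r}b_r$, the $\Xi_L$ are uniformly bounded. By Lemma 2.1(ii),

$$\mathbb E|\Xi_L|\le2^{-L}\int b_L\lesssim L^{-1/2},\qquad\mathbb E\,\Xi_L^2=\tfrac124^{-L}\kappa_L(s)\asymp L^{-1/2}.$$

Boundedness gives $\mathbb E|\Xi_L|^q\lesssim L^{-1/2}$ for all $q$, and the matching lower bound for $q\le2$. For $q>2$, the lower bound follows from Hölder's inequality $(\mathbb E\,\Xi_L^2)^{q-1}\le(\mathbb E|\Xi_L|)^{q-2}\,\mathbb E|\Xi_L|^q$. Finally, $\kappa_L(s)^{q/2}\asymp2^{qL}L^{-q/4}$.

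(ii) Let $\kappa_M(s+i\omega)=0$, so that $\omega\ne0$, and take $A(y)^2=2+\cos(2\omega y)$. Lemma 6.1 gives

$$V_{2,L,s,N}(f_A)=\kappa_L(s)+\tfrac12\Re\big(N^{-2i\omega}\kappa_L(s+i\omega)\big)+o(1).$$

The oscillating term vanishes for $L=M$. By Lemma 2.1(ii), it does not vanish for large $L$. ∎

The last example shows that exceptional values of $N$ do occur.

**Proposition 6.3.** *Let $q=2$ and $L\ne M$. There is a function $f$ satisfying (A) for which $V_{2,M,s}(f)$ exists and $V_{2,L,s}(f)$ does not.*

*Proof.* Let $\mathcal P$ be an infinite set of primes whose consecutive ratios exceed $6$. Let $\theta:[1/4,1/2]\to[-1,1]$ be continuous. Take jointly circular standard complex Gaussian variables $\gamma_k$ that are uncorrelated, except that

$$\mathbb E\,\gamma_{k+p}\bar\gamma_k=\theta(k/p)\qquad\text{for }p\in\mathcal P,\ p/4<k<p/2 .$$

These pairs are disjoint, so such variables exist, and their covariance operator has norm at most $2$. Put

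$$f(x)=\Re\sum_{k\ge1}k^{-s-1/2}\gamma_ke^{2\pi ikx}.$$

The dyadic blocks of this series are a.s. uniformly $O(\sqrt j\,2^{-js})$. Thus $f\in\mathcal C^{s'}$ for every $s'<s$, and summing over all $k$ modulo $N$ in (1.1) changes it by $o(1)$. The resulting sum has mean

$$\tfrac12N^{2s}\sum_{k\equiv l\ (\mathrm{mod}\ N)}(kl)^{-s-1/2}|2\sin(\pi k/N)|^{2L}\,\mathbb E\,\gamma_k\bar\gamma_l$$

$$=\tfrac12(2\pi)^{2s}\kappa_L(s)+\mathbf 1_{\mathcal P}(N)\int_{1/4}^{1/2}\theta(u)\frac{(2\sin\pi u)^{2L}}{(u+u^2)^{s+1/2}}\,du+o(1).$$

By the discrete Parseval identity, it has the form $|A_N\xi|^2$ with independent standard normal $\xi_i$, where

$$\|A_N\|^2\lesssim N^{2s}\max_l\sum_{k\equiv l}k^{-2s-1}\sin^{2L}(\pi k/N)\lesssim N^{-1}+N^{2(s-L)}.$$

So Lemma A.3 applies, and the same holds with $M$ in place of $L$. By linear independence, we can choose $\theta$ so that the integral vanishes for $M$ but not for $L$. ∎

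**Remark 6.4.** We have proved the optimality of $\beta$ only for $q=2$. We also do not know whether, in Corollary 4.2(i), the almost sure bound on $V_{2,M,s,N}(X)$ required by (A) can be dropped.

## Appendix

We state the classical results used above.

**Theorem A.1** (Wiener–Pitt; [K, Chapter II]). *Let $k\in L^1(\mathbb R)$ have a nowhere vanishing Fourier transform, and let $w$ be bounded and uniformly continuous. If $k*w(t)\to c\int k$ as $t\to\infty$, then $w(t)\to c$.*

**Theorem A.2** (van der Corput; [GK, Theorem 2.2]). *If $\phi$ is real and $C^2$, with $0<\lambda\le|\phi''|\le C\lambda$ on $[0,N]$, then $\big|\sum_{0\le k<N}e^{i\phi(k)}\big|\lesssim_C N\lambda^{1/2}+\lambda^{-1/2}$.*

**Lemma A.3.** *Let $\xi$ be a sequence of independent symmetric signs, or of independent standard normal variables. Let $A_N$ be linear maps on $\ell^2$ with bounded Hilbert–Schmidt norms and with $\|A_N\|\lesssim N^{-c}$ for some $c>0$. Then $|A_N\xi|^2-\mathbb E|A_N\xi|^2\to0$ a.s.*

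*Proof.* The variance is at most $2\|A_N\|^2\|A_N\|_{HS}^2\lesssim N^{-2c}$. By hypercontractivity [O, Chapters 9 and 11], $\|P(\xi)\|_{L^p}\le(p-1)\|P(\xi)\|_{L^2}$ for polynomials $P$ of degree two and $p\ge2$. Take $p>1/c$ and apply the Borel–Cantelli lemma. ∎
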